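\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Almost-Global Observer Design for Inertial Velocity-Aided Attitude without Auxiliary States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial Velocity-Aided Attitude (VAA) problem asks for the attitude and velocity of a vehicle, given a gyroscope, an accelerometer and an inertial-frame velocity sensor.
Van Goor, Hamel and Mahony solved it almost globally with a nine-dimensional observer that contains an auxiliary state.
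We show that the auxiliary state can be removed.
Adding one quadratic term to the classical six-dimensional observer makes its error dynamics exactly linear in homogeneous quaternion coordinates.
If the specific force is bounded and satisfies an integral excitation condition, the error is almost-globally asymptotically and locally exponentially stable for all positive gains.
The velocity need not be bounded, and the acceleration need not be continuous.
For each sufficiently small sensor disturbance, almost every solution has an asymptotic error at most proportional to the disturbance.
The excitation condition is necessary for any estimator that tolerates vanishing disturbances.
We also prove that, without the quadratic term and without a magnetometer, the classical observer fails to converge almost globally on some smooth periodic exciting motion, whatever its constant gains.
\end{abstract}

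%------------------------------------------
\section{Introduction}
%------------------------------------------

Small aerial vehicles obtain their attitude from an inertial measurement unit (IMU).
During a manoeuvre the accelerometer no longer indicates the vertical, and a velocity sensor is used to separate gravity from the acceleration of the vehicle.
This is the velocity-aided attitude (VAA) problem.
When velocity is measured in the body frame, invariant observers can be given autonomous error dynamics, and almost-global results are available \cite{HMH}.
When it is measured in the inertial frame, as with a satellite receiver, the error dynamics are driven by the time-varying specific force and are harder to analyse.

The first observers for inertial VAA had only the quantities of interest as their state, and used a magnetometer.
Martin and Sala\"un \cite{MS} gave a local analysis.
Hua \cite{Hua} and Roberts and Tayebi \cite{RT} proved semi-global stability for large gains.
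Grip et al.\ \cite{Grip} enlarged the domain of attraction by letting the attitude estimate leave $\SO(3)$.
Berkane and Tayebi \cite{BT17} obtained global exponential stability, with gyroscope bias estimation, by adding resets.
Their result needs a magnetometer, large gains and a bound on the derivative of the specific force.

Van Goor, Hamel and Mahony \cite[Theorem 4.2]{vGHM} proved almost-global asymptotic and local exponential stability for all positive gains and without a magnetometer.
They assume that the velocity is bounded and that the specific force is uniformly continuous and persistently exciting.
Their design rests on an auxiliary state in $\R^3$, so it has dimension nine.
Later global and almost-global designs for inertial navigation also enlarge the state, by an auxiliary group element \cite{vGINS}, by a linear time-varying embedding with a Kalman filter \cite{BBH}, or by working on $\SE_5(3)$ \cite{Berkane}.
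We know of no earlier observer for inertial VAA, with the attitude and velocity estimates as its only states, that has been proved to converge almost globally for all gains without a magnetometer.

This paper gives such an observer.
Theorem \ref{thm:main} improves on \cite[Theorem 4.2]{vGHM} in three respects.
\begin{itemize}
\item The observer has dimension six, that of the state it estimates.
\item The motion need only have bounded specific force and satisfy an integral excitation condition.
Both properties follow from the hypotheses of \cite{vGHM}.
The excitation condition is necessary for convergence under vanishing disturbances (Theorem \ref{thm:necessary}).
\item The almost-global property survives small disturbances on all three sensors, with an asymptotic error at most proportional to their size.
\end{itemize}
The observer comes in two forms.
The polynomial form is the first observer of \cite{Hua} with the magnetometer term removed and one quadratic term added; a null set of its solutions may escape in finite time.
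The saturated form has no finite escape, and for the natural velocity initialisation and exact measurements we identify its domain of attraction exactly.
Theorem \ref{thm:classical} shows that the polynomial form loses almost-global convergence, for every choice of gains, if the quadratic term is deleted.

Several ingredients have precedents.
Hua, Martin and Hamel \cite{HMH} used a different quadratic innovation term to remove a gain condition in body-frame VAA.
The linearity of strapdown kinematics in dual quaternions is used in \cite{Wu}, and that of a vector measurement in the attitude quaternion in \cite{Choukroun}.
The error of a complementary filter on $\SO(3)$ is solved explicitly in \cite{BT18}.
Our linear analysis adapts the results of Morgan and Narendra \cite{MN} and the roughness theory of exponential dichotomies \cite{Coppel}.
The new step is a correction that is linear in dual quaternion coordinates, is dissipative, and keeps the estimate in $\SO(3)\times\R^3$.

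%------------------------------------------
\section{Preliminaries}
%------------------------------------------

We write $\SO(3)$ for the rotation group, $\mathrm{S}^2$ for the unit sphere of $\R^3$, and $a^\times$ for the matrix of $b\mapsto a\times b$.
A null set is a set of measure zero.
Differential equations are understood in the sense of Carath\'eodory, and differential inequalities hold almost everywhere.

A quaternion $q=\eta+\epsilon\in\Hq$ has real part $\eta\in\R$ and vector part $\epsilon=\vect q\in\R^3$.
Vectors are regarded as quaternions with zero real part, and juxtaposed vectors are multiplied as quaternions.
Thus, for $a,b\in\R^3$,
\begin{align}
ab=a\times b-a^\top b, \qquad aa=-|a|^2. \label{eq:product}
\end{align}
For $q\neq0$, define $\Rot(q)\in\SO(3)$ by $\Rot(q)b=qbq^{-1}$.
Its rotation angle $\theta\in[0,\pi]$ satisfies $\sin(\theta/2)=|\epsilon|/|q|$.
The angle $\vartheta$ of $\Rot(q)\Rot(q')^\top$ satisfies $\cos(\vartheta/2)=|\langle q,q'\rangle|/(|q||q'|)$, where $\langle\cdot,\cdot\rangle$ is the inner product of $\R^4$.
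If $\dot q=s_1q+qs_2$ with $s_1,s_2\in\Hq$, then $Q=\Rot(q)$ satisfies
\begin{align}
\dot Q=2(\vect s_1)^\times Q+2Q(\vect s_2)^\times. \label{eq:rot}
\end{align}

%------------------------------------------
\section{Problem Description}
%------------------------------------------

The attitude $R\in\SO(3)$ and inertial-frame velocity $v\in\R^3$ of the vehicle obey
\begin{align}
\dot R=R\Omega^\times, \qquad \dot v=Ra+g. \label{eq:system}
\end{align}
Here $\Omega$ is the angular velocity, $a$ is the body-frame specific force, and $g$ is the constant gravity vector.
A \emph{motion} is a solution of \eqref{eq:system} on $[0,\infty)$ with $\Omega$ locally integrable and $a$ measurable and bounded.
We write $f:=Ra=\dot v-g$.
The task is to estimate $(R,v)$ from the measurements
\begin{align*}
\Omega_m=\Omega+d_\Omega, \qquad a_m=a+d_a, \qquad v_m=v+d_v.
\end{align*}
The disturbance $d=(d_\Omega,d_a,d_v)$ is a measurable function of time, and $|d|:=\max\{|d_\Omega|,|d_a|,|d_v|\}$.

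For $T,\mu>0$, a motion is \emph{$(T,\mu)$-exciting} if, for every $t\geq0$ and $b\in\mathrm{S}^2$, there are $t_1,t_2\in[t,t+T]$ with
\begin{align}
\left|b\times\int_{t_1}^{t_2}f\,\td s\right|
=\big|b\times\big(v(t_2)-v(t_1)-(t_2-t_1)g\big)\big|\geq\mu. \label{eq:excitation}
\end{align}
It is \emph{exciting} if this holds for some $T,\mu>0$.

The hypotheses of \cite{vGHM} are stronger.
There $d=0$, $v$ is bounded, $f$ is uniformly continuous, and there are $T_0,\mu_0>0$ such that, for each $b\in\mathrm{S}^2$, every interval of length $T_0$ contains a time $\tau$ with $|b\times f(\tau)|\geq\mu_0$.
Uniform continuity gives $h>0$ such that $|hf(\tau)-\int_\tau^{\tau+h}f\,\td s|\leq h\mu_0/2$ for all $\tau$.
Hence $f$ is bounded, because $v$ is, and \eqref{eq:excitation} holds with $T=T_0+h$ and $\mu=h\mu_0/2$.

%------------------------------------------
\section{Observer Design}
%------------------------------------------

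\subsection{Observer Architecture}

Fix gains $k,\ell>0$.
The observer has state $(\hat R,\hat v)\in\SO(3)\times\R^3$ and dynamics
\begin{subequations}\label{eq:observer}
\begin{align}
\dot{\hat R}&=\hat R\Omega_m^\times+2\ell^2\big((\hat Ra_m)\times(v_m-\hat v)\big)^\times\hat R,\\
\dot{\hat v}&=\hat Ra_m+g+\kappa(v_m-\hat v)+\sigma\big(\ell^2|v_m-\hat v|^2\big)\hat Ra_m.
\end{align}
\end{subequations}
We consider two choices of $\sigma$ and $\kappa$.
\begin{itemize}
\item[(P)] The \emph{polynomial form} has $\sigma(s)=s$ and $\kappa=k$.
\item[(S)] The \emph{saturated form} has $\kappa=k+3\ell|a_m|$ and any locally Lipschitz $\sigma$ with $0\leq\sigma(s)\leq\min\{s,4\}$ and $\sigma(s)=s$ for $s\leq3$.
One may take $\sigma(s)=\min\{s,4\}$, and smooth choices also exist.
\end{itemize}
Neither form uses prior bounds on the motion.
In both, $\kappa$ is a function of time that does not depend on the observer state.
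The choice $\sigma\equiv0$, $\kappa=k$ gives the first observer of \cite{Hua} without its magnetometer term, which we call the \emph{classical observer}.

Define the errors $\tilde R:=\hat RR^\top$ and $w:=\hat v-v$.
With $\theta$ the angle of $\tilde R$, their size is measured by
\begin{align*}
\Err:=\big(\sin^2(\theta/2)+\ell^2|w|^2\big)^{1/2}.
\end{align*}
Put $\omega:=Rd_\Omega$, $f_m:=Ra_m$ and $w_m:=w-d_v$.
Then \eqref{eq:system} and \eqref{eq:observer} give
\begin{subequations}\label{eq:error}
\begin{align}
\dot{\tilde R}&=\tilde R\omega^\times+2\ell^2(w_m\times\tilde Rf_m)^\times\tilde R, \label{eq:errorR}\\
\dot w&=\big(1+\sigma(\ell^2|w_m|^2)\big)\tilde Rf_m-f-\kappa w_m. \label{eq:errorw}
\end{align}
\end{subequations}
A \emph{lift} of $(\tilde R,w)$ is a pair $(q,p)\in\Hq^2$ with
\begin{align*}
q\neq0,\qquad \Rot(q)=\tilde R,\qquad p=\ell wq.
\end{align*}
It is unique up to a nonzero real factor.
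We do not normalise $q$.

\begin{lemma}\label{lem:lift}
Let $d$ be bounded, and let $(\tilde R,w)$ solve \eqref{eq:error} on an interval starting at $t_0$ on which $\sigma(\ell^2|w_m|^2)=\ell^2|w_m|^2$.
Consider the linear system
\begin{subequations}\label{eq:linear}
\begin{align}
\dot q&=\tfrac12q\omega+\ell p_mf_m, \qquad\qquad p_m:=p-\ell d_vq, \label{eq:linearq}\\
\dot p&=\tfrac12p\omega+\ell(qf_m-fq)-\kappa p_m+\ell^2d_vp_mf_m. \label{eq:linearp}
\end{align}
\end{subequations}
A solution of \eqref{eq:linear} that is a lift of $(\tilde R,w)$ at $t_0$ is a lift on the whole interval.
\end{lemma}

\begin{proof}
Write $\hat f=\tilde Rf_m$.
Starting from the given $q(t_0)$, define $q$ by
\begin{align*}
\dot q=\tfrac12q\omega+\ell^2w_m\hat fq,
\end{align*}
and set $p=\ell wq$.
This equation is linear in $q$, so $q$ never vanishes.
By \eqref{eq:product} and \eqref{eq:rot}, both $\Rot(q)$ and $\tilde R$ solve $\dot Q=Q\omega^\times+2\ell^2(w_m\times\hat f)^\times Q$, and so they coincide.
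Thus $(q,p)$ is a lift, and it remains to check \eqref{eq:linear}.

We have $\hat fq=qf_m$ and $p_m=\ell w_mq$, which gives \eqref{eq:linearq}.
Next,
\begin{align*}
\dot p&=\ell\dot wq+\ell w\dot q\\
&=\ell(qf_m-fq)-\kappa p_m+\tfrac12p\omega+\ell^3\big(|w_m|^2+ww_m\big)qf_m.
\end{align*}
By \eqref{eq:product}, $|w_m|^2+ww_m=(w-w_m)w_m=d_vw_m$.
The last term is therefore $\ell^2d_vp_mf_m$, as required.
\end{proof}

The cancellation in the last step is the purpose of the quadratic term in \eqref{eq:observer}.
Now split $q=\eta+\epsilon$ and $p=\nu+\zeta$ into real and vector parts, and put $x:=(\epsilon,\zeta,\nu)\in\R^7$.
For any lift,
\begin{align}
\Err=|x|/|q|\leq|x|/|\eta|. \label{eq:size}
\end{align}
Set $\omega=d_v=0$ and $f_m=f$ in \eqref{eq:linear}, keeping the function $\kappa(t)$.
This gives the \emph{nominal system}
\begin{subequations}\label{eq:nominal}
\begin{gather}
\dot\eta=-\ell f^\top\zeta, \label{eq:eta}\\
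\dot\epsilon=\ell\,\zeta\times f+\ell\nu f,\qquad
\dot\zeta=2\ell\,\epsilon\times f-\kappa\zeta,\qquad
\dot\nu=-\kappa\nu. \label{eq:x}
\end{gather}
\end{subequations}
The equations for $x$ do not involve $\eta$.
The Appendix shows that $x$ decays exponentially on an exciting motion.
Then $\eta$ has a limit, which is linear in the initial condition, and by \eqref{eq:size} the error converges whenever this limit is nonzero.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
Let $k,\ell,\bar a,T,\mu>0$.
There are constants $C,\beta,\varrho,\delta_0>0$, depending only on these five numbers, with the following property.
Take any $(T,\mu)$-exciting motion with $|a|\leq\bar a$, any disturbance with $\sup|d|\leq\delta_0$, and the observer \eqref{eq:observer} in form (P) or (S).
Then
\begin{enumerate}
\item If $\Err(t_0)\leq\varrho$ at some $t_0\geq0$, the solution exists for all $t\geq t_0$ and
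\begin{align}
\Err(t)\leq Ce^{-\beta(t-t_0)}\Err(t_0)+C\int_{t_0}^te^{-\beta(t-s)}|d(s)|\,\td s. \label{eq:iss}
\end{align}
\item In form (S), every solution exists for all $t\geq0$ and has bounded error.
\item There is a closed null set $\mathcal N\subset\SO(3)\times\R^3$, which may depend on the motion and the disturbance, such that every solution with $(\hat R(0),\hat v(0))\notin\mathcal N$ reaches $\{\Err<\varrho\}$.
Each such solution exists for all $t\geq0$ and satisfies
\begin{align*}
\limsup_{t\to\infty}\Err(t)\leq\frac C\beta\limsup_{t\to\infty}|d(t)|.
\end{align*}
In particular, for $d=0$ the equilibrium $(\tilde R,w)=(I_3,0)$ is almost-globally asymptotically and locally exponentially stable.
\item In form (S), suppose $d=0$ and $\hat v(0)=v(0)$.
There is $R_*\in\SO(3)$, determined by the motion and the gains, such that $\Err\to0$ if and only if $\tr(\hat R(0)R_*^\top)\neq-1$.
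In that case, with $\vartheta<\pi$ the angle of $\hat R(0)R_*^\top$,
\begin{align*}
\Err(t)\leq\frac{C}{\cos(\vartheta/2)}\,e^{-\beta t}\Err(0)\qquad\text{for all }t\geq0.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
When $|d|\leq1$, both forms have $k\leq\kappa\leq\bar\kappa:=k+3\ell(\bar a+1)$.
Let $C_1\geq1$, $\beta$, $\varrho_1$ and $\delta_1\leq1$ be the constants of Lemma \ref{lem:cone}.
Set $\varrho=\min\{\varrho_1/2,1/(4C_1)\}$, and choose $\delta_0\in(0,\delta_1]$ with
\begin{align}
C_1\delta_0<\beta\varrho,\qquad \ell\delta_0\leq\tfrac14,\qquad (1+2\bar\kappa)\ell\delta_0\leq k/2. \label{eq:constants}
\end{align}
Write $\delta=\sup|d|$, $y=\ell|w|$ and $y_m=\ell|w_m|$, so that $|y-y_m|\leq\ell\delta$.
Lemma \ref{lem:lift} always applies in form (P).
It applies in form (S) while $y\leq5/4$, since then $y_m^2\leq9/4<3$.

\medskip
\noindent\underline{Proof of item 1):}
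Choose a lift at $t_0$ with $|q(t_0)|=1$, and continue it as a solution of \eqref{eq:linear}.
Since $\Err(t_0)\leq1/4$, we have $|\eta(t_0)|\geq1/2$, and so $|x(t_0)|/|\eta(t_0)|\leq2\Err(t_0)\leq\varrho_1$.
Lemma \ref{lem:cone}(a) gives
\begin{align}
\frac{|x(t)|}{|\eta(t)|}\leq2C_1e^{-\beta(t-t_0)}\Err(t_0)+C_1\int_{t_0}^te^{-\beta(t-s)}|d(s)|\,\td s\leq\frac34 \label{eq:ratio}
\end{align}
for all $t\geq t_0$.
As long as the observer solution exists and $y\leq5/4$, Lemma \ref{lem:lift}, \eqref{eq:size} and \eqref{eq:ratio} show that $y\leq\Err\leq3/4$.
The solution can therefore neither reach $y=5/4$ nor escape, and \eqref{eq:iss} follows from \eqref{eq:ratio}.

\medskip
\noindent\underline{Proof of item 2):}
Where $y>0$, equation \eqref{eq:errorw} and $|a|\leq|a_m|+\delta$ give
\begin{align*}
\dot y&\leq\ell\big(1+\sigma(y_m^2)\big)|a_m|+\ell|a|-\kappa y+\kappa\ell\delta\\
&\leq\ell|a_m|\big(2+\sigma(y_m^2)\big)-\kappa y_m+(1+2\bar\kappa)\ell\delta.
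\end{align*}
For $y_m\geq1$ we have $2+\sigma(y_m^2)\leq3y_m$.
Indeed, $2+y_m^2\leq3y_m$ on $[1,2]$, and $6\leq3y_m$ beyond.
Since $\kappa=k+3\ell|a_m|$, it follows from \eqref{eq:constants} that
\begin{align}
y\geq1+\ell\delta\quad\Longrightarrow\quad\dot y\leq-ky_m+k/2\leq-k/2. \label{eq:absorb}
\end{align}
So every solution has bounded error and is global.
Moreover, it enters $\{y\leq1+\ell\delta\}$ in finite time and stays there.

\medskip
\noindent\underline{Proof of item 3):}
Identify initial conditions with initial errors, and let $\mathcal N$ consist of those whose maximal solution never meets $\{\Err<\varrho\}$.
By continuous dependence, $\mathcal N$ is closed.
In view of item 1), it remains to show that $\mathcal N$ is null.

Let $\mathcal S$ be the proper subspace of solutions of \eqref{eq:linear} given by Lemma \ref{lem:cone}(b), and let $\mathcal S_j\subset\Hq^2$ be the set of their values at time $j$.
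Let $\mathcal N_j$ be the set of errors whose lifts lie in $\mathcal S_j$.
The map
\begin{align*}
J:(\Hq\setminus\{0\})\times\R^3\to\Hq^2,\qquad J(q,w)=(q,\ell wq),
\end{align*}
is a polynomial embedding of a seven-dimensional manifold, and its image spans $\Hq^2$.
A nonzero linear functional that vanishes on $\mathcal S_j$ therefore pulls back to a nonzero polynomial, and $J^{-1}(\mathcal S_j)$ is null.
This set is the preimage of $\mathcal N_j$ under the surjective submersion $(q,w)\mapsto(\Rot(q),w)$.
Hence $\mathcal N_j$ is null.

Suppose that a solution exists on $[j,\infty)$, that Lemma \ref{lem:lift} applies there, and that the error at time $j$ is not in $\mathcal N_j$.
Then Lemma \ref{lem:cone}(b), \eqref{eq:size} and \eqref{eq:constants} give
\begin{align}
\limsup_{t\to\infty}\Err(t)\leq C_1\delta/\beta<\varrho. \label{eq:enter}
\end{align}

In form (S), every solution has $y\leq5/4$ from some integer time $j$ onwards, by \eqref{eq:absorb}.
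Thus $\mathcal N\subset\bigcup_{j\geq0}\varphi_j^{-1}(\mathcal N_j)$, where $\varphi_j$ is the flow of \eqref{eq:error} from time $0$ to time $j$.
Each $\varphi_j$ is injective with a locally Lipschitz inverse, so this union is null.

In form (P), lift the initial error and solve \eqref{eq:linear}.
If $q$ never vanishes, then $w=pq^{-1}/\ell$ is bounded on bounded intervals and the observer solution is global.
In that case \eqref{eq:enter} holds unless the initial error is in $\mathcal N_0$.
Let $\Phi$ be the transition matrix of \eqref{eq:linear}.
The initial values for which $q$ vanishes at some time form the image of the locally Lipschitz map
\begin{align*}
[0,\infty)\times\Hq\to\Hq^2,\qquad (t,p)\mapsto\Phi(0,t)(0,p).
\end{align*}
This image is invariant under real scaling and has Hausdorff dimension at most five.
Its preimage under the embedding $J$ is therefore null, and so is the corresponding set of errors.
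Hence $\mathcal N$ is null in this form too.

\medskip
\noindent\underline{Proof of item 4):}
By \eqref{eq:absorb}, $y\leq1$ for all time.
So Lemma \ref{lem:lift} applies on $[0,\infty)$, and $\Err\leq\sqrt2$.
Take the lift with $|q(0)|=1$; it has $p(0)=0$.
By Lemma \ref{lem:cone}(c), $\xi=\eta+\lambda(t)^\top x$ is constant.
Let $\lambda_\epsilon$ be the first three entries of $\lambda(0)$, and put $q_*=1+\lambda_\epsilon$ and $R_*=\Rot(q_*)R(0)$.
Then $\hat R(0)R_*^\top=\Rot(q(0))\Rot(q_*)^\top$, and
\begin{align*}
|\xi|=|\langle q(0),q_*\rangle|=|q_*|\cos(\vartheta/2),\qquad |q_*|\geq1.
\end{align*}
If $\vartheta<\pi$, use $|\xi|\leq|\eta|+C_1|x|\leq(1+\sqrt2C_1)|q|$ to obtain
\begin{align*}
\Err(t)=\frac{|x(t)|}{|q(t)|}\leq\frac{(1+\sqrt2C_1)C_1}{\cos(\vartheta/2)}\,e^{-\beta t}\Err(0).
\end{align*}
If $\vartheta=\pi$, which is the case of trace $-1$, then $\xi=0$.
So $|q|\leq|\eta|+|\epsilon|\leq(1+C_1)|x|$, and $\Err\geq1/(1+C_1)$ for all time.
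All four items hold with $C=(1+\sqrt2C_1)C_1$.
\end{proof}

%------------------------------------------
\section{Sharpness}
%------------------------------------------

The dimension of \eqref{eq:observer} is minimal in the following elementary sense.
Suppose that the estimate $(\hat R,\hat v)$ is a $C^1$ function of the observer state alone, as it is here and in \cite{vGHM}, and that it can take every value in $\SO(3)\times\R^3$.
The state manifold then has dimension at least six, since otherwise its image would be null.
We now turn to the excitation condition and the quadratic term.

\subsection{The Excitation Condition}

With exact data, attitude can be recovered under conditions weaker than persistent excitation, as shown for vector measurements in \cite{YWM}.
For inertial VAA, this is no longer possible once vanishing disturbances are allowed.

\begin{theorem}\label{thm:necessary}
Let $(R,v)$ be a motion that is not exciting, and let $\delta\in(0,1]$.
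There is a motion $(R',v')$ with the same initial state and with inputs $(\Omega',a')$ such that
\begin{align*}
d:=(\Omega'-\Omega,\;a'-a,\;v'-v)
\end{align*}
satisfies $\sup|d|\leq\delta$ and $d(t)\to0$, while $R'R^\top$ has angle $\pi$ at arbitrarily large times.
Consequently, no estimator has attitude error tending to zero both on $(R',v')$ with exact measurements and on $(R,v)$ with the disturbance $d$.
\end{theorem}

\begin{proof}
Put $\delta_j=\delta/j$ for $j\geq1$.
Since \eqref{eq:excitation} fails for every $T$ and $\mu$, there are successive disjoint intervals $I_j=[t_j,t_j+2\pi/\delta_j]$ and vectors $b_j\in\mathrm{S}^2$ such that
\begin{align*}
|b_j\times F(t)|\leq\delta_j/2\quad\text{on }I_j,\qquad\text{where }F(t):=\int_{t_j}^tf\,\td s.
\end{align*}
To place $I_j$ after $I_{j-1}$, take a sufficiently long interval on which \eqref{eq:excitation} fails and keep its final part.
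On $I_j$ define
\begin{align*}
Q=\exp\big(\delta_j(t-t_j)b_j^\times\big),\qquad R'=QR,\qquad v'=v+(Q-I_3)F,
\end{align*}
and put $(R',v')=(R,v)$ elsewhere.
The pieces join continuously, because $Q=I_3$ at both ends of $I_j$.
Differentiation shows that $(R',v')$ solves \eqref{eq:system} on $I_j$ with
\begin{align*}
\Omega'=\Omega+\delta_jR^\top b_j,\qquad a'=a+\delta_jR^\top(b_j\times F).
\end{align*}
Also $|v'-v|\leq2|b_j\times F|\leq\delta_j$, so $|d|\leq\delta_j$ on $I_j$.
At the midpoint of $I_j$, the rotation $Q$ has angle $\pi$.
The last assertion holds because the estimator receives the same measurements in the two situations.
\end{proof}

\subsection{The Quadratic Term}

The classical observer and form (P) have the same linearisation at zero error, but they behave differently in the large.

\begin{theorem}\label{thm:classical}
Let $g\neq0$ and $k,\ell>0$, and consider \eqref{eq:observer} with $\sigma\equiv0$, $\kappa=k$ and $d=0$.
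There are a motion with smooth periodic velocity, satisfying the hypotheses of \cite[Theorem 4.2]{vGHM}, and a nonempty open set of initial conditions from which $\Err$ does not tend to zero.
\end{theorem}

\begin{proof}
Take $R\equiv I_3$, so that $f=a$ can be chosen freely.
With $c=2\ell^2$, the error dynamics are
\begin{align}
\dot{\tilde R}=c(w\times\tilde Rf)^\times\tilde R,\qquad \dot w=(\tilde R-I_3)f-kw. \label{eq:classical}
\end{align}
Choose axes with $\mathbf e_3=g/|g|$, and identify the horizontal plane with $\mathbb C$.
In this proof, products of horizontal vectors are complex products.
Write $\Pi(\theta)=(\exp(\theta\mathbf e_3^\times),0)$ for a pure yaw error, and measure distances in $\R^{3\times3}\times\R^3$.
We build a periodic input that traps the error near a nonzero yaw.

\medskip
\noindent\underline{Step 1: bursts.}
Let $u:[0,S]\to\mathbb C$ be piecewise continuous.
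A \emph{burst} is the input $f(t)=h^{-1}u(t/h)-g$ on $[0,hS]$.
It changes the velocity by $\int_0^Su\,\td s$.
In the time $s=t/h$, the right-hand side of \eqref{eq:classical} is affine in $h$.
So the flow over a burst converges, uniformly on compact sets, as $h\to0$.
The limit system preserves the set where $\tilde R=\exp(\theta\mathbf e_3^\times)$ and $w$ is horizontal, and on this set it reads
\begin{align}
w'=(e^{i\theta}-1)u,\qquad \theta'=c\im(\bar we^{i\theta}u). \label{eq:planar}
\end{align}
Let $\psi_u(\theta_0)\in\R$ be the final value of $\theta$ when \eqref{eq:planar} starts from $\theta=\theta_0$, $w=0$.
The function $\psi_u$ is smooth and has a $2\pi$-periodic derivative.
Replacing $w$ by $-w$ shows that $\psi_{-u}=\psi_u$.

\medskip
\noindent\underline{Step 2: a burst with a critical point.}
Take $u\equiv1$ on $[0,S]$.
Then $\psi_u(0)=0$ and $\psi_u(\pi)=\pi$.
Linearising \eqref{eq:planar} at the origin gives $\theta''=-c\theta$, so $\psi_u'(0)=\cos(\sqrt c\,S)$.
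The minimum of $\psi_u$ on $[0,\pi]$ depends continuously on $S$.
It is zero for $S=0$ and negative for $S=\pi/\sqrt c$.
Choose $S$ so that it lies in $(-2\pi,0)$, and call this input $u_1$.
The minimum is attained at an interior point $\theta_*\in(0,\pi)$, where $\psi_{u_1}'(\theta_*)=0$.

\medskip
\noindent\underline{Step 3: a returning burst.}
While $\theta\in(-2\pi,0)$, any piecewise smooth path $w(s)$ is realised in \eqref{eq:planar} by $u=w'/(e^{i\theta}-1)$, and then
\begin{align*}
\theta'=\frac c2\Big(\im(\bar ww')-\cot(\theta/2)\re(\bar ww')\Big).
\end{align*}
Start from $\theta=\psi_{u_1}(\theta_*)$ and $w=0$.
Move $w$ along the real axis to some $w_1>0$, small enough that $\theta$ stays in $(-2\pi,0)$.
Then move $w$ around the circle $|w|=w_1$ at angular rate $\pm1$, so that $\theta'=\pm cw_1^2/2$.
With the appropriate sign, $\theta$ reaches $\theta_*-2\pi$.
Stop there and call the resulting input $u_2$.

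The map $\psi:=\psi_{u_2}\circ\psi_{u_1}+2\pi$ satisfies $\psi(\theta_*)=\theta_*$ and $\psi'(\theta_*)=0$.
Choose $\rho>0$ such that $\Theta:=[\theta_*-\rho,\theta_*+\rho]\subset(0,\pi)$ and $|\psi'|\leq1/2$ on $\Theta$.
Choose $\varepsilon>0$ with $(1+\sup|\psi_{u_2}'|)\varepsilon\leq\rho/2$.

\medskip
\noindent\underline{Step 4: pauses.}
A \emph{pause} applies $f=0$ for a time $\tau$ and then $f=-2g$ for a time $\tau$.
Its net change of velocity is zero.
The first half leaves $\tilde R$ fixed and multiplies $w$ by $e^{-k\tau}$.
In the second half, $w$ and $\hat f=\tilde Rf$ obey
\begin{align*}
\dot w=\hat f-f-kw,\qquad \dot{\hat f}=c(w\times\hat f)\times\hat f,\qquad |\hat f|=|f|.
\end{align*}
The linearisation at $(w,\hat f)=(0,f)$ has characteristic polynomial $(s+k)(s^2+ks+c|f|^2)^2$, so this equilibrium is exponentially stable.
Also $|\dot{\tilde R}|$ is at most a constant times $|w|$.
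If this input were held for ever, a solution starting near $\Pi(\theta)$ would therefore converge exponentially to a nearby pure yaw error.
Precisely, there are $C_0,\alpha_0>0$, independent of $\theta$, such that a solution starting within a small distance $r'$ of $\Pi(\theta)$ ends the second half within $C_0r'e^{-\alpha_0\tau}$ of some $\Pi(\theta^+)$ with $|\theta^+-\theta|\leq C_0r'$.

Now let $u\in\{\pm u_1,\pm u_2\}$.
Let $L$ be a Lipschitz constant for the four limit flows near the circle $\Pi(\R)$.
Fix $r>0$ so small that the preceding estimate applies with $r'=(L+1)r$, that $C_0r'\leq\varepsilon$, and that the closed $r$-neighbourhood $K$ of $\Pi(\Theta)$ excludes $(I_3,0)$.
For small $h$ and large $\tau$, the burst $u$ and the first half of a pause send every error within $r$ of $\Pi(\theta)$ to within $r'$ of $\Pi(\psi_u(\theta))$, uniformly in $\theta$.
Increase $\tau$ until $C_0r'e^{-\alpha_0\tau}\leq r/2$.
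The burst and the full pause then send every error within $r$ of $\Pi(\theta)$ to within $r/2$ of some $\Pi(\theta^+)$, with
\begin{align}
|\theta^+-\psi_u(\theta)|\leq\varepsilon. \label{eq:block}
\end{align}

\medskip
\noindent\underline{Step 5: the periodic motion.}
Apply the bursts $u_1,u_2,-u_1,-u_2$, each followed by a pause, and repeat periodically.
The velocity changes cancel over a period.
Suppose the error starts within $r$ of $\Pi(\theta)$ with $\theta\in\Theta$.
By \eqref{eq:block}, after two bursts and their pauses it is within $r/2$ of some $\Pi(\theta^+)$ with $|\theta^+-\psi(\theta)|\leq\rho/2$.
Since $|\psi(\theta)-\theta_*|\leq\rho/2$, we have $\theta^+\in\Theta$.
The same holds for the other two bursts.
So the period map sends $K$ into the $r/2$-neighbourhood of $\Pi(\Theta)$.

Finally, convolve the periodic function $f$ with a narrow smooth kernel of unit mass.
This preserves its period and its mean, so the velocity becomes smooth and remains periodic.
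The change in $f$ is small in $L^1$ over a period, and \eqref{eq:classical} is affine in $f$.
By Gronwall's inequality, a sufficiently narrow kernel changes the period map by less than $r/2$ on $K$.
Thus $K$ is still mapped into itself, and no solution starting in its interior converges to $(I_3,0)$.
The smoothed $f$ still takes the non-collinear values $-2g$ and $h^{-1}\mathbf e_1-g$ in every period.
It is therefore uniformly continuous and persistently exciting in the sense of \cite{vGHM}.
\end{proof}

This motion is chosen after the gains and may have very large accelerations.
There is no conflict with the semi-global theorem of \cite{Hua}, which uses a magnetometer and chooses the gains last.
By Theorem \ref{thm:main}, form (P) converges almost globally on the same motion with the same gains.

%------------------------------------------
\section{Conclusion}
%------------------------------------------

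For exciting motions with bounded specific force, inertial VAA has an almost-globally convergent observer whose only states are the attitude and velocity estimates.
The guarantee holds for all positive gains, and small sensor disturbances cause only a proportionally small asymptotic error.
The excitation condition cannot be weakened if vanishing disturbances are to be tolerated.
The proof replaces the Lyapunov analysis of \cite{vGHM} by a linear lift of the error, and it does not assert that the error decreases monotonically.
Sensor biases are covered only as small disturbances and are not estimated.
The results are analytical, and we have not compared transient or noise performance numerically.

%------------------------------------------
\section*{Appendix}
%------------------------------------------
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Throughout, the motion is $(T,\mu)$-exciting, $|a|\leq\bar a$, and $\kappa$ is measurable with $k\leq\kappa\leq\bar\kappa=k+3\ell(\bar a+1)$.
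All constants depend only on $k,\ell,\bar a,T,\mu$.
Write \eqref{eq:nominal} as $\dot\eta=B(t)x$, $\dot x=A(t)x$, and let $\Psi$ be the transition matrix of $A$.
The first lemma is a version of the theorem of \cite{MN}; we prove it to obtain uniform constants.

\begin{lemma}\label{lem:decay}
There are $M,\alpha>0$ such that $\|\Psi(t,s)\|\leq Me^{-\alpha(t-s)}$ for all $t\geq s\geq0$.
\end{lemma}

\begin{proof}
First let $\nu=0$.
By \eqref{eq:x}, the function $V=2|\epsilon|^2+|\zeta|^2$ satisfies
\begin{align*}
\dot V=4\ell\,\epsilon^\top(\zeta\times f)+4\ell\,\zeta^\top(\epsilon\times f)-2\kappa|\zeta|^2=-2\kappa|\zeta|^2.
\end{align*}
Fix $t$, scale the solution so that $V(t)=1$, and let $m$ be the maximum of $|\zeta|$ on $[t,t+T]$.
On this interval, $|\epsilon(s)-\epsilon(t)|\leq\ell\bar aTm$.
For $t_1,t_2\in[t,t+T]$, integrating the equation for $\zeta$ gives
\begin{align*}
2\ell\,\epsilon(t)\times\int_{t_1}^{t_2}f\,\td s
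=\zeta(t_2)-\zeta(t_1)+\int_{t_1}^{t_2}\Big(\kappa\zeta-2\ell\big(\epsilon(s)-\epsilon(t)\big)\times f\Big)\td s.
\end{align*}
By \eqref{eq:excitation}, it follows that
\begin{align*}
2\ell\mu|\epsilon(t)|\leq(2+\bar\kappa T+2\ell^2\bar a^2T^2)m.
\end{align*}
Since $2|\epsilon(t)|^2+m^2\geq1$, we obtain $m\geq m_0$ for a constant $m_0>0$.

As $V\leq1$ on the interval, $|\dot\zeta|\leq L:=2\ell\bar a+\bar\kappa$ there.
Hence $|\zeta|\geq m_0/2$ on a subinterval of length $h=\min\{T,m_0/(2L)\}$.
This gives $V(t+T)\leq(1-khm_0^2/2)V(t)$, which is uniform exponential decay.

In general, $\nu$ decays at rate at least $k$ and enters the equation for $\epsilon$ with a coefficient bounded by $\ell\bar a$.
The claim follows by variation of constants.
\end{proof}

\begin{lemma}\label{lem:cone}
There are $C_1\geq1$, $\beta,\varrho_1>0$ and $\delta_1\in(0,1]$ such that the following hold for \eqref{eq:linear} whenever $\delta:=\sup|d|\leq\delta_1$.
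\begin{enumerate}
\item[(a)] If a nonzero solution has $|x(t_0)|\leq\varrho_1|\eta(t_0)|$, then for all $t\geq t_0$ one has $\eta(t)\neq0$ and
\begin{align*}
\frac{|x(t)|}{|\eta(t)|}\leq C_1e^{-\beta(t-t_0)}\frac{|x(t_0)|}{|\eta(t_0)|}+C_1\int_{t_0}^te^{-\beta(t-s)}|d(s)|\,\td s.
\end{align*}
\item[(b)] There is a proper linear subspace $\mathcal S$ of the solution space such that every solution outside $\mathcal S$ has $\limsup_{t\to\infty}|x|/|\eta|\leq C_1\delta/\beta$.
\item[(c)] If $d=0$, then $|x(t)|\leq C_1e^{-\beta t}|x(0)|$.
There is also a function $\lambda:[0,\infty)\to\R^7$ with $|\lambda|\leq C_1$ such that $\eta+\lambda^\top x$ is constant along every solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\lambda(t)^\top=\int_t^\infty B(s)\Psi(s,t)\,\td s,\qquad
P(t)=\int_t^\infty\Psi(s,t)^\top\Psi(s,t)\,\td s.
\end{align*}
By Lemma \ref{lem:decay} and the boundedness of $A$ and $B$, there are positive constants with $|\lambda|\leq\bar\lambda$ and $c_1I_7\leq P\leq c_2I_7$.
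Moreover,
\begin{align*}
\dot\lambda^\top=-B-\lambda^\top A,\qquad \dot P=-I_7-A^\top P-PA.
\end{align*}
Put $\xi=\eta+\lambda^\top x$, $N=(x^\top Px)^{1/2}$ and $\beta=1/(2c_2)$.
Along the nominal system, $\dot\xi=0$ and $\dot N\leq-\beta N$.
This proves (c) for any $C_1\geq\max\{\bar\lambda,\sqrt{c_2/c_1}\}$.

When $|d|\leq1$, the coefficient matrices of \eqref{eq:linear} and \eqref{eq:nominal} differ by at most a constant times $|d|$.
The norm $|\xi|+N$ is equivalent to $|(\eta,x)|$, uniformly in time.
So there is a constant $C_2$ such that, with $\gamma=C_2|d|$, solutions of \eqref{eq:linear} satisfy
\begin{align}
|\dot\xi|\leq\gamma(|\xi|+N),\qquad \dot N\leq-\beta N+\gamma(|\xi|+N). \label{eq:perturbed}
\end{align}
Let $r=N/|\xi|$.
Since $|\xi-\eta|\leq\bar\lambda|x|$, there is $C_3\geq1$ with the following comparison property: if one of the ratios $r$ and $|x|/|\eta|$ is at most $1/C_3$, then the other is at most $C_3$ times that ratio.
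Set
\begin{align*}
\varrho_1=\frac1{2C_3^2},\qquad \delta_1=\min\Big\{1,\frac{\beta}{8C_2C_3}\Big\},
\end{align*}
so that $\gamma\leq\beta/8$.
Enlarge $C_1$ so that $C_1\geq\max\{C_3^2,4C_2C_3\}$.

Where $\xi\neq0$, \eqref{eq:perturbed} gives
\begin{align*}
\dot r\leq-\beta r+\gamma(1+r)^2.
\end{align*}
The right-hand side is negative near $r=1$.
While $r\leq1$, we also have $|\dot\xi|\leq\beta|\xi|/4$.
Hence a nonzero solution with $r(t_0)\leq1$ keeps $r\leq1$, and for $t\geq t_0$ it satisfies
\begin{align}
|\xi(t)|\geq e^{-\beta(t-t_0)/4}|\xi(t_0)|,\qquad
r(t)\leq e^{-\beta(t-t_0)}r(t_0)+4\int_{t_0}^te^{-\beta(t-s)}\gamma(s)\,\td s. \label{eq:incone}
\end{align}
The integral term is at most $4C_2\delta/\beta\leq1/(2C_3)$.

Under the hypothesis of (a), $r(t_0)\leq C_3|x(t_0)|/|\eta(t_0)|\leq1/(2C_3)$.
By \eqref{eq:incone}, $r(t)\leq1/C_3$ for all $t\geq t_0$.
Thus $|x|/|\eta|\leq C_3r$, and (a) follows.

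For (b), let $\mathcal S$ be the linear space of solutions that are $O(e^{-3\beta t/4})$.
It is proper, because by \eqref{eq:incone} it excludes the solution with $\eta(0)=1$ and $x(0)=0$.
If a solution has $|\xi|<N$ for all time, then \eqref{eq:perturbed} gives $\dot N\leq-3\beta N/4$, and the solution lies in $\mathcal S$.
Every solution outside $\mathcal S$ therefore has $r(t_0)\leq1$ at some time $t_0$.
By \eqref{eq:incone}, $\limsup r\leq4C_2\delta/\beta\leq1/(2C_3)$, and the comparison property gives (b).
\end{proof}

%------------------------------------------
\end{document}
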